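\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{hypothesis}{Hypothesis}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title[Sharp relaxation of fractional impulsive control systems]{The exact threshold and the optimal rate for relaxation of fractional impulsive control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Relaxation is studied for impulsive control systems of Hilfer order $\mu\in(0,1)$ in a Banach space, with no compactness of the semigroup and with arbitrary continuous impulses. For nonlinearities with a concave modulus of continuity $\omega$, the relaxation theorem is shown to hold if and only if $\int_0^1(r/\omega(r))^{1/\mu}\,dr/r=\infty$. When the integral converges, each conclusion of the theorem can fail although every relaxed control has a unique trajectory. For more regular data, the worst-case error of controls with $N$ constant pieces is also determined. For Lipschitz systems with a control set of dimension $d$, its exact order is $N^{-\mu/(1+\mu d)}$.
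\end{abstract}
\maketitle

\section{Introduction}

An optimal control problem whose velocities do not form a convex set may have no minimizer. The classical remedy, described in the book of Warga \cite{Warga}, is to admit controls whose values are probability measures. A relaxation theorem justifies this enlargement. It asserts that the new problem has a minimizer, that its trajectories are limits of ordinary ones, and that the optimal value has not dropped. Pli\'s \cite{Plis} showed that continuity of the data is not enough, while Pianigiani \cite{Pianigiani} weakened the Lipschitz condition to one of Kamke type. For first order semilinear systems, Frankowska \cite{Frankowska} obtained the density of trajectories without a compact semigroup. Error estimates for finite control sets are due to Sager \textit{et al.} \cite{SBD} and to Hante and Sager \cite{HS}, and Manns and Kirches \cite{MK} lowered the regularity needed for convergence.

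In fractional order, relaxation was treated under Lipschitz and compactness assumptions by Liu and Fu \cite{LF}, Debbouche and Nieto \cite{DN}, and Debbouche \textit{et al.} \cite{DNT}. Gomoyunov \cite{Gomoyunov} used relaxed controls for locally Lipschitz Caputo systems in $\R^n$. The closest work is that of Raghavan and Sukavanam \cite{RS}, who allow impulses and the Hilfer derivative. Their relaxation theorem requires a compact semigroup, a Lipschitz nonlinearity, and impulses with small Lipschitz constants. It gives no rate.

The condition that takes the place of Lipschitz continuity in this paper is
\begin{equation}\label{O}
\int_0^1\Big(\frac{r}{\omega(r)}\Big)^{1/\mu}\frac{dr}{r}=\infty, \tag{O}
\end{equation}
where $\omega$ is the modulus of continuity of the nonlinearity in the state. The condition itself is not new. In the work of Gripenberg \cite{Gripenberg} and Mydlarczyk \cite{Mydlarczyk}, it decides whether the scalar equation $y=I^\mu\omega(y)$ has only the trivial solution. Let $\Phi_t$ be the flow of $z'=z(\omega(z)/z)^{1/\mu}$. The results are the following.
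\begin{enumerate}[(1)]
\item Under \eqref{O}, the relaxation theorem holds for every bounded $C_0$-semigroup and all continuous impulses (Theorems \ref{thm:dense} and \ref{thm:relax}).
\item If \eqref{O} fails, each of its three conclusions fails for a problem that is uniquely solvable for every relaxed control (Theorem \ref{thm:nec}). Thus \eqref{O} cannot be replaced by an assumption of uniqueness.
\item For a contraction semigroup, regular data and a control set of dimension $d$, controls with $N$ pieces approximate relaxed trajectories and costs within $C\Phi_\tau(N^{-\mu/(1+\mu d)})$ for every $\tau>T$, where $T$ is the horizon (Theorem \ref{thm:rate}). For every $\omega$ satisfying \eqref{O} and every integer $d\ge0$, there is a system whose error is at least $c\,\Phi_\tau(N^{-\mu/(1+\mu d)})$ for every $\tau<T$ (Theorem \ref{thm:lower}).
\end{enumerate}
The characterization and the two-sided rate appear to be new even for the Caputo derivative without impulses.

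The plan is as follows. Section 2 formulates the original and the relaxed problem. Section 3 contains the definitions, the kernel estimates and two comparison lemmas. Existence and stability of mild solutions are proved in Section 4. Section 5 is devoted to the relaxation theorem, its rate, and the sharpness of both. An example is worked out in Section 6.

\section{Problem formulation}

Fix $0<\mu<1$ and $0\le\nu\le1$, and put $\lambda=\mu+\nu-\mu\nu\in[\mu,1]$. Let $J=[0,T]$, $0=t_0<t_1<\dots<t_{n+1}=T$ and $J_k=(t_k,t_{k+1}]$. Let $E$ be a real Banach space, let $A$ generate a $C_0$-semigroup $Q$ on $E$ with $\|Q(t)\|\le M$ for $t\ge0$, and let $\Lambda$ be a compact metric space. The original system is
\begin{equation}\label{Po}
\left\{
\begin{array}{l}
D^{\mu,\nu}_{0+}x(t)=Ax(t)+g(t,x(t),u(t)),\quad t\in J,\ t\ne t_k,\\[2pt]
I^{1-\lambda}x(0^+)=x_0,\\[2pt]
\Delta I^{1-\lambda}x(t_k)=\phi_k(x(t_k^-)),\quad k=1,\dots,n,
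\end{array}\right.
\end{equation}
where $u$ belongs to the set $U_o$ of measurable maps $J\to\Lambda$. The subset $U_N\subset U_o$ consists of the controls that are constant on each member of a partition of $J$ into at most $N$ intervals.

The set $U_r$ of relaxed controls consists of the maps $v$ from $J$ to the probability measures on $\Lambda$ such that $t\mapsto\int\psi\,dv(t)$ is measurable for each $\psi\in C(\Lambda)$. The relaxed system is \eqref{Po} with $g(t,x,u(t))$ replaced by
\[
G_v(t,x)=\int_\Lambda g(t,x,\eta)\,v(t)(d\eta).
\]
A control $u\in U_o$ is identified with $t\mapsto\delta_{u(t)}$. Writing $x_v$ for the trajectory of $v$, the cost and the optimal values are
\begin{gather*}
\cJ(v)=\int_0^T\!\!\int_\Lambda\cL(t,x_v(t),\eta)\,v(t)(d\eta)\,dt,\\
m_o=\inf_{U_o}\cJ,\qquad m_N=\inf_{U_N}\cJ,\qquad m_r=\inf_{U_r}\cJ .
\end{gather*}
Clearly $m_r\le m_o\le m_N$.

\section{Key estimates and basic definitions}

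The letters $C,c$ denote positive constants which may change from line to line. They never depend on the controls or on the parameters $\varepsilon,h,N$. Fix $p\in(1/\mu,\infty)$ and put $q=p/(p-1)$.

The fractional integral is $I^\gamma f(t)=\Gamma(\gamma)^{-1}\int_0^t(t-s)^{\gamma-1}f(s)\,ds$, with $I^0$ the identity, and the Hilfer derivative is $D^{\mu,\nu}_{0+}=I^{\lambda-\mu}\frac{d}{dt}I^{1-\lambda}$. Put $\rho(t)=(t-t_k)^{1-\lambda}$ on $J_k$. The space $X=PC_{1-\lambda}(J,E)$ consists of the functions $x:(0,T]\to E$ that are continuous on each $J_k$ and satisfy
\[
\|x\|_X=\sup_{0<t\le T}\rho(t)\|x(t)\|<\infty .
\]
Let $\xi_\mu(\theta)=\sum_{j\ge0}(-\theta)^j/(j!\,\Gamma(1-\mu-\mu j))$ be the Wright probability density on $(0,\infty)$. Its first moment is $1/\Gamma(1+\mu)$. It is entire, and $\xi_\mu,\xi_\mu'$ decay faster than any power as $\theta\to+\infty$ \cite{Wright}. Set
\begin{gather*}
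P(t)=\int_0^\infty\mu\theta\xi_\mu(\theta)Q(t^\mu\theta)\,d\theta,\qquad K(t)=t^{\mu-1}P(t),\qquad S=I^{\lambda-\mu}K,\\
\cK f(t)=\int_0^tK(t-s)f(s)\,ds .
\end{gather*}

\begin{definition}[\cite{GT,RS}]
For a right-hand side $G:J\times E\to E$, a \emph{mild solution}, or \emph{trajectory}, is a fixed point in $X$ of
\begin{equation}\label{mild}
\cG x(t)=S(t)x_0+\sum_{0<t_i<t}S(t-t_i)\phi_i(x(t_i))+\cK[G(\cdot,x(\cdot))](t).
\end{equation}
When $G=G_v$, this operator is written $\cG_v$.
\end{definition}

The first lemma expresses the smoothing effect of subordination found by Bazhlekova \cite{Bazhlekova}. The estimates hold in operator norm, although $Q$ is only strongly continuous.

\begin{lemma}\label{lem:kernel}
For $0<s<t$ and $h>0$,
\begin{gather*}
\|K(t)\|\le \frac{Mt^{\mu-1}}{\Gamma(\mu)},\qquad \|S(t)\|\le \frac{Mt^{\lambda-1}}{\Gamma(\lambda)},\\
\|K(t)-K(s)\|\le C(t-s)s^{\mu-2},\qquad \|S(t)-S(s)\|\le C(t-s)s^{\lambda-2},
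\end{gather*}
and consequently
\begin{equation}\label{transl}
\int_0^h\|K(r)\|\,dr+\int_0^\infty\|K(r+h)-K(r)\|\,dr\le Ch^\mu .
\end{equation}
\end{lemma}

\begin{proof}
The value of the first moment gives $\|P\|\le M/\Gamma(\mu)$. With $\psi(\theta)=\mu\theta^2\xi_\mu(\theta)$, one has $P(t)=\int_0^\infty\psi(rt^{-\mu})Q(r)\,dr/r$. Hence
\[
\|P(t)-P(s)\|\le M\mu\|\psi'\|_{L^1}\log(t/s)\le C(t-s)/s .
\]
This proves the estimates for $K$. If $\lambda=\mu$, then $S=K$. Otherwise the estimates for $S$ follow from
\[
S(t)=\frac{t^{\lambda-1}}{\Gamma(\lambda-\mu)}\int_0^1(1-r)^{\lambda-\mu-1}r^{\mu-1}P(tr)\,dr .
\]
For \eqref{transl}, split the second integral at $r=h$.
\end{proof}

\begin{lemma}\label{lem:conv}
If $\rho f\in L^p(J,E)$, then $\sup\rho\,I^\mu\|f\|\le C\|\rho f\|_{L^p}$. Moreover $\cK f\in X$ and $\|\cK f\|_X\le C\|\rho f\|_{L^p}$.
\end{lemma}

\begin{proof}
Since $(1-\mu)q<1$, H\"older's inequality and the beta integral give
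\begin{equation}\label{holder}
\int_0^t(t-s)^{\mu-1}s^{\kappa-1}|\beta(s)|\,ds\le C\|\beta\|_{L^p}\,t^{\kappa-1+\mu-1/p},\qquad \mu\le\kappa\le1 .
\end{equation}
Apply this on each $J_i$, with origin $t_i$ and $\kappa=\lambda$, and use $(t-t_i)^{\lambda-1}\le1/\rho(t)$ for $t_i<t$. This gives both bounds. For bounded $f$, the function $\cK f$ is continuous by \eqref{transl}. The general case follows by density.
\end{proof}

\begin{lemma}\label{lem:tensor}
Let $f:J\times\Lambda\to E$ be strongly measurable in $t$ and continuous in $\eta$. Then $t\mapsto\int f(t,\cdot)\,dv(t)$ is strongly measurable for $v\in U_r$. If the norm $\big\|\rho\sup_\eta\|f(\cdot,\eta)\|\big\|_{L^p}$ is finite, then $f$ is a limit in this norm of finite sums of functions $1_B(t)\psi(\eta)e$, with $B\subset J$ measurable, $\psi\in C(\Lambda)$ and $e\in E$.
\end{lemma}

\begin{proof}
Take finite partitions of unity $(\psi_i)$ on $\Lambda$ whose supports have diameters tending to zero, and points $\eta_i$ in these supports. For each $t$, the sums $\sum_i\psi_i(\eta)f(t,\eta_i)$ converge to $f(t,\eta)$ uniformly in $\eta$, and are bounded by $\sup_\eta\|f(t,\eta)\|$. This gives the first assertion. For the second, use dominated convergence and approximate each $f(\cdot,\eta_i)$ by simple functions.
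\end{proof}

\begin{definition}
A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$. For $r>0$ and $t\ge0$, put
\[
a(r)=\Big(\frac{\omega(r)}r\Big)^{1/\mu},\qquad \Omega(r)=\int_1^r\frac{ds}{s\,a(s)},\qquad \Phi_t(r)=\Omega^{-1}(\Omega(r)+t).
\]
\end{definition}

A modulus is subadditive and satisfies $\omega(br)\le\max\{1,b\}\,\omega(r)$. The function $a$ is nonincreasing, so $\Omega(\infty)=\infty$ and $\Phi_t$ is well defined. It is the flow of $z'=za(z)$, it increases in both variables, and $\Phi_s\circ\Phi_t=\Phi_{s+t}$. Let $\Phi_t(0)=\lim_{r\downarrow0}\Phi_t(r)$. For $t>0$, this limit is zero if \eqref{O} holds and is positive otherwise.

\begin{lemma}\label{lem:flow}
For $r,t>0$ and $b\ge1$,
\[
\Phi_t(br)\le b\,\Phi_t(r),\qquad \omega(r)\le(\mu/t)^\mu\,\Phi_t(r).
\]
\end{lemma}

\begin{proof}
The first inequality follows from $\Omega(b\Phi_t(r))-\Omega(br)=\int_r^{\Phi_t(r)}\frac{ds}{s\,a(bs)}\ge t$. For the second, $z=\Phi_t(r)$ satisfies $\mu\,(z^{1/\mu})'=\omega(z)^{1/\mu}\ge\omega(r)^{1/\mu}$.
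\end{proof}

Thus an application of $\omega$ costs an arbitrarily short time of the flow. This is how impulses, memory and the Hilfer singularity will be absorbed. The next lemma is an inequality of Bihari type. Unlike the estimates obtained by separating the kernel through H\"older's inequality, as in Medve\v{d} \cite{Medved}, it reaches the exponent $1/\mu$ in \eqref{O}.

\begin{lemma}\label{lem:upper}
Let $0\le\ell\in L^p(0,b)$ and $\cV y=MI^\mu(\ell\,\omega(y))$. There are $\tau$ and $C$ with the following property. If $\varepsilon>0$, $y\ge0$ is measurable, $t^{1-\lambda}y(t)$ is bounded, and
\[
y(t)\le\varepsilon t^{\lambda-1}+\cV y(t)\quad\text{on }(0,b],
\]
then $t^{1-\lambda}y(t)\le C\Phi_\tau(\varepsilon)$. If $\ell\equiv1$, any $\tau>M^{1/\mu}b$ can be used.
\end{lemma}

\begin{proof}
\textbf{Step 1:} Let $z>0$ be absolutely continuous with $z'\ge Bza(z)$, where $B>0$, and let $0<\gamma\le\mu$. The claim is that
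\begin{equation}\label{super}
\int_0^t(t-s)^{\gamma-1}z(s)\,a(z(s))^\gamma\,ds\le\Gamma(\gamma)B^{-\gamma}z(t).
\end{equation}
The function $ra(r)^\gamma=r^{1-\gamma/\mu}\omega(r)^{\gamma/\mu}$ is nondecreasing, and $z(s)\le\Omega^{-1}(\Omega(z(t))-B(t-s))$ for $s\le t$. So it may be assumed that $z'=Bza(z)$. Put $\sigma(s)=\log(z(t)/z(s))$. Since $|\sigma'|=Ba(z)$ is nonincreasing, $\sigma(s)\le(t-s)|\sigma'(s)|$. The integrand is therefore at most $B^{-\gamma}z(t)\sigma^{\gamma-1}e^{-\sigma}|\sigma'|$, and \eqref{super} follows.

\textbf{Step 2:} Suppose that $y$ is bounded and $y\le\varepsilon+\cV y$. Let $z(t)=\Phi_{B\Theta(t)}(z_0)$. If $\ell\equiv1$, take $\Theta(t)=t$ and any $B>M^{1/\mu}$. Then \eqref{super} with $\gamma=\mu$ gives $\cV z\le MB^{-\mu}z$. In general take $\Theta(t)=\int_0^t(1+\ell^p)$ and $\gamma=1-(1-\mu)q\in(0,\mu)$. Since $1/p+\gamma/q=\mu$,
\[
(t-s)^{\mu-1}\ell\,\omega(z)=\big(\ell^pza(z)\big)^{1/p}\big((t-s)^{\gamma-1}za(z)^\gamma\big)^{1/q}.
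\]
H\"older's inequality, the bound $\ell^pza(z)\le z'/B$ and \eqref{super} give $\cV z\le C_0B^{-\mu}z$, with $C_0=M\Gamma(\gamma)^{1/q}/\Gamma(\mu)$. Take $B$ large.

In both cases $\cV z\le\kappa z$ with $\kappa<1$ independent of $z_0$. Choose $z_0=2\varepsilon/(1-\kappa)$. The function $Y=\varepsilon+\cV y$ is continuous, $Y(0)<z_0$, and $y\le Y\le\varepsilon+\cV Y$. At a first point with $Y(t)=z(t)$, one would have $z(t)\le\varepsilon+\kappa z(t)<z(t)$. Hence $y\le z\le C\Phi_{B\Theta(b)}(\varepsilon)$ by Lemma \ref{lem:flow}.

\textbf{Step 3:} In the general case put $f=\varepsilon t^{\lambda-1}$ and fix $\theta>0$. By \eqref{holder} and Lemma \ref{lem:flow}, for $\mu\le\kappa\le1$ and $r>0$,
\[
\cV(rt^{\kappa-1})\le C\omega(r)t^{\kappa'-1}\le C\Phi_\theta(r)t^{\kappa'-1},\qquad\kappa'=\min\{1,\kappa+\mu-1/p\}.
\]
Choose an integer $m\ge1$ with $\lambda+m(\mu-1/p)\ge1$. Then $\cV^my$ is bounded, $\cV^mf\le C\Phi_{m\theta}(\varepsilon)$, and $\cV^jf\le C\Phi_{m\theta}(\varepsilon)t^{\lambda-1}$ for $j<m$. The operator $\cV$ is monotone and subadditive, so $\cV^jy\le\cV^jf+\cV^{j+1}y$ for all $j\ge0$. Step 2 therefore gives $\cV^my\le C\Phi_{m\theta+B\Theta(b)}(\varepsilon)$. Since $y\le\sum_{j<m}\cV^jf+\cV^my$ and $\theta$ is arbitrary, the lemma follows.
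\end{proof}

The same flow gives a bound from below.

\begin{lemma}\label{lem:lower}
For each $\theta\in(0,1)$ there is $c_\theta>0$ such that every continuous $y\ge0$ on $[0,b]$ with $y\ge\varepsilon+I^\mu\omega(y)$, $\varepsilon>0$, satisfies $y(t)\ge c_\theta\Phi_{\theta t}(\varepsilon)$.
\end{lemma}

\begin{proof}
Choose $R$ with $\int_0^Rr^{\mu-1}e^{-r}dr\ge\theta^\mu\Gamma(\mu)$. Put $z(t)=\Phi_{\theta t}(\varepsilon)$ and $w=e^{-R}z$, so that $w(0)<y(0)$. Suppose that $t$ is the first point with $w(t)=y(t)$. Then $z(0)\le w(t)<z(t)$, so $z(t')=w(t)$ for some $t'\in[0,t)$.

Let $\beta=a(w(t))$. On $[t',t]$ one has $a(z)\le\beta\le a(w)$. Consequently $R\le\theta\beta(t-t')$ and
\[
\omega(w(s))\ge\beta^\mu w(s)\ge\beta^\mu w(t)e^{-\theta\beta(t-s)},\qquad t'\le s\le t .
\]
It follows that
\[
y(t)\ge\varepsilon+\frac{\beta^\mu w(t)}{\Gamma(\mu)}\int_0^{R/(\theta\beta)}r^{\mu-1}e^{-\theta\beta r}dr\ge\varepsilon+w(t),
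\]
a contradiction. Thus $c_\theta=e^{-R}$ works.
\end{proof}

\section{Original fractional impulsive control systems}

The standing assumptions on the dynamics are the following.

\begin{hypothesis}\label{hyp1}\leavevmode
\begin{enumerate}
\item[$H(g)$] The map $g:J\times E\times\Lambda\to E$ is strongly measurable in $t$ and continuous in $\eta$. There are a modulus $\omega$ and nonnegative $\alpha,\ell\in L^p(J)$ such that
\begin{equation}\label{Hg}
\|g(t,0,\eta)\|\le\alpha(t),\qquad\|g(t,x,\eta)-g(t,y,\eta)\|\le\ell(t)\,\omega(\|x-y\|).
\end{equation}
\item[$H(\phi)$] Each $\phi_k:E\to E$ is continuous.
\end{enumerate}
\end{hypothesis}

\begin{remark}
The setting of \cite{RS} has $\omega(r)=r$ and $\ell$ bounded. The exponent is stated there as $p>1/\lambda$, but the H\"older estimates of that paper need $p>1/\mu$, as here.
\end{remark}

A system without control is treated first.

\begin{theorem}\label{thm:exist}
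Assume $H(\phi)$ and \eqref{O}. Let $G:J\times E\to E$ be strongly measurable in $t$ and satisfy the bounds \eqref{Hg}.
\begin{enumerate}[\rm(1)]
\item There is exactly one mild solution $x\in X$.
\item Let $\bar x\in X$ and $\|\bar x-\cG\bar x\|_X\le\varepsilon$. Put $e_0=0$ and $e_k=\sup_{(0,t_k]}\rho\|x-\bar x\|$. Then, for $0\le k\le n$,
\begin{equation}\label{stab}
e_{k+1}\le C\,\Phi_{\tau_k}\Big(\varepsilon+e_k+\omega(e_k)+\sum_{i=1}^k\|\phi_i(x(t_i))-\phi_i(\bar x(t_i))\|\Big).
\end{equation}
The constants $C,\tau_k$ depend on $G$ only through $\ell$ and $\omega$. If $\ell\equiv1$, any $\tau_k>M^{1/\mu}(t_{k+1}-t_k)$ can be used.
\end{enumerate}
\end{theorem}

\begin{proof}
For $x\in X$ one has $\rho\|G(\cdot,x)\|\le C(1+\|x\|_X)(\alpha+\ell)$, so $\cG$ maps $X$ into itself. On $J_k$, let $\cV$ be the operator of Lemma \ref{lem:upper} with origin $t_k$.

\textbf{Step 1: Existence.} Suppose that a solution has been constructed up to time $t_k$. On $J_k$ the equation reads $x=F+\cK[1_{J_k}G(\cdot,x)]$, where $F$ is known and continuous and $\rho F$ is bounded. Let $x^0=F,x^1,x^2,\dots$ be the successive approximations. The function $y=\max_{i\le j}\|x^i\|$ satisfies $y\le C/\rho+\cV y$, with $C$ independent of $j$. By Lemma \ref{lem:upper}, $\rho\|x^j\|$ is bounded uniformly in $j$.

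The functions $y_j=\sup_{i,i'\ge j}\|x^i-x^{i'}\|$ decrease and satisfy $y_{j+1}\le\cV y_j$. By dominated convergence their limit satisfies $y\le\cV y$. Hence $\rho y\le C\Phi_\tau(\varepsilon)$ for every $\varepsilon>0$, and $y=0$ by \eqref{O}. So $x^j$ converges pointwise. The limit solves the equation by dominated convergence, and is continuous by Lemma \ref{lem:conv}. Induction on $k$ gives a solution in $X$.

\textbf{Step 2: Stability and uniqueness.} Let $x$ be any solution and $y=\|x-\bar x\|$. On $(0,t_k]$ one has $\omega(y)\le C\omega(e_k)/\rho$. Subtract the equations and use Lemmas \ref{lem:kernel} and \ref{lem:conv}. This gives
\[
y\le\frac C\rho\Big(\varepsilon+\omega(e_k)+\sum_{i=1}^k\|\phi_i(x(t_i))-\phi_i(\bar x(t_i))\|\Big)+\cV y\quad\text{on }J_k .
\]
Lemmas \ref{lem:upper} and \ref{lem:flow} yield \eqref{stab}. If $\bar x$ is also a solution, let $\varepsilon\downarrow0$. Then \eqref{O} gives $e_k=0$ for all $k$ by induction.
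\end{proof}

\begin{corollary}
Under Hypothesis \ref{hyp1} and \eqref{O}, the system \eqref{Po} has a unique trajectory for each $u\in U_o$.
\end{corollary}

\begin{proof}
By Lemma \ref{lem:tensor}, Theorem \ref{thm:exist} applies to $G(t,x)=g(t,x,u(t))$.
\end{proof}

\section{Relaxed fractional impulsive control systems}

The set $U_r$ carries the weak$^*$ topology. In it, $v_j\to v$ means that $\int_J\int_\Lambda f\,dv_j(t)\,dt\to\int_J\int_\Lambda f\,dv(t)\,dt$ for every real $f$ that is measurable in $t$, continuous in $\eta$, and has $\sup_\eta|f(\cdot,\eta)|$ integrable.

\begin{lemma}[{\cite[Chapter IV]{Warga}}]\label{lem:warga}
The space $U_r$ is compact and metrizable, and $U_o$ is dense in it.
\end{lemma}

Five questions are answered in turn in the subsections below.
\begin{enumerate}[(1)]
\item Is the set of relaxed trajectories compact?
\item Is it the closure of the set of ordinary trajectories?
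\item Is $m_r$ attained, and does it equal $m_o$?
\item How many switchings are needed for a given accuracy?
\item Can the rate or the condition \eqref{O} be improved?
\end{enumerate}

\subsection{Existence and compactness for the relaxed system}

Compactness of the semigroup can be avoided because weak convergence is only tested along the limit trajectory. For first order systems with finite $\Lambda$, this idea is used in \cite{MK}.

\begin{theorem}\label{thm:cont}
Assume Hypothesis \ref{hyp1} and \eqref{O}. Each $v\in U_r$ has a unique trajectory $x_v$, and $v\mapsto x_v$ is continuous from $U_r$ to $X$. In particular, the relaxed trajectories form a compact set, and $D=\sup_v\|x_v\|_X$ is finite.
\end{theorem}

\begin{proof}
The map $G_v$ is strongly measurable in $t$ by Lemma \ref{lem:tensor}, and it satisfies \eqref{Hg} with the same $\alpha,\ell,\omega$. So Theorem \ref{thm:exist} applies, with constants independent of $v$.

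Let $v_j\to v$, $\bar x=x_v$ and $f(t,\eta)=g(t,\bar x(t),\eta)$. Then
\[
r_j:=\bar x-\cG_{v_j}\bar x=\cK\Big[\int_\Lambda f\,d(v-v_j)\Big].
\]
The claim is that $r_j\to0$ in $X$. By Lemmas \ref{lem:conv} and \ref{lem:tensor}, it suffices to prove this for $f=1_B(t)\psi(\eta)e$. In that case
\[
r_j(t)=\int_0^tc_j(s)K(t-s)e\,ds,\qquad c_j=1_B\int_\Lambda\psi\,d(v-v_j).
\]
The functions $c_j$ are uniformly bounded. Their primitives tend to zero pointwise, hence uniformly. Approximating $K(\cdot)e$ in $L^1(J,E)$ by step functions shows that $r_j\to0$ uniformly, which proves the claim.

Now apply \eqref{stab} with $x=x_{v_j}$ and $\varepsilon=\|r_j\|_X$. If $e_k\to0$ as $j\to\infty$, then $x_{v_j}(t_i)\to\bar x(t_i)$ for $i\le k$. By $H(\phi)$ and \eqref{O}, also $e_{k+1}\to0$. Hence $\|x_{v_j}-x_v\|_X=e_{n+1}\to0$. Compactness follows from Lemma \ref{lem:warga}.
\end{proof}

\subsection{Approximation of trajectories}

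\begin{theorem}\label{thm:dense}
Under Hypothesis \ref{hyp1} and \eqref{O}, the closure of $\{x_u:u\in U_o\}$ in $X$ is $\{x_v:v\in U_r\}$.
\end{theorem}

\begin{proof}
The second set is closed by Theorem \ref{thm:cont}. The first is dense in it by the same theorem and Lemma \ref{lem:warga}.
\end{proof}

\subsection{Existence of optimal controls and the relaxation theorem}

Trajectories are in general unbounded when $\lambda<1$, so the bounds on the integrand are expressed through the weight $\rho$.

\begin{hypothesis}\leavevmode
\begin{enumerate}
\item[$H(l)$] The integrand $\cL:J\times E\times\Lambda\to\R\cup\{+\infty\}$ is Lebesgue$\,\otimes\,$Borel measurable and lower semicontinuous in $(x,\eta)$. For each $R$ there is $b_R\in L^1(J)$ with $\cL(t,x,\eta)\ge-b_R(t)$ whenever $\rho(t)\|x\|\le R$.
\item[$H(L)$] The integrand is measurable in $t$ and continuous in $(x,\eta)$. For each $R$ there is $b_R\in L^1(J)$ with $|\cL(t,x,\eta)|\le b_R(t)$ whenever $\rho(t)\|x\|\le R$.
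\end{enumerate}
\end{hypothesis}

\begin{theorem}\label{thm:relax}
Assume Hypothesis \ref{hyp1} and \eqref{O}.
\begin{enumerate}[\rm(1)]
\item Under $H(l)$ or $H(L)$, there is $v_r\in U_r$ with $\cJ(v_r)=m_r$.
\item Under $H(L)$, $m_o=m_r$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) By compactness it suffices to show that $\cJ$ is lower semicontinuous. The argument is the usual one for Young measures (compare \cite{Balder}). Let $v_j\to v_\infty$. On the compact metric space $Z=\{1,2,\dots,\infty\}\times\Lambda$, put
\[
F(t,(j,\eta))=\cL(t,x_{v_j}(t),\eta)+b_D(t)\ge0 .
\]
This function is jointly measurable, and it is lower semicontinuous on $Z$ by Theorem \ref{thm:cont}. The functions
\[
F_m(t,z)=\min\Big\{m,\ \inf_{z'\in Z}\big[F(t,z')+m\operatorname{dist}(z,z')\big]\Big\}
\]
are $m$-Lipschitz in $z$ and increase to $F$. They are Lebesgue measurable in $t$ by the measurable projection theorem. For fixed $m$, $F_m(t,(j,\eta))\to F_m(t,(\infty,\eta))$ uniformly, so
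\[
\liminf_j\int_J\!\int_\Lambda F(t,(j,\cdot))\,dv_j(t)\,dt\ge\int_J\!\int_\Lambda F_m(t,(\infty,\cdot))\,dv_\infty(t)\,dt .
\]
Letting $m\to\infty$ gives $\liminf\cJ(v_j)\ge\cJ(v_\infty)$.

(2) Under $H(L)$ the argument applies to both $\cL$ and $-\cL$. Hence $\cJ$ is continuous, and the density of $U_o$ gives $m_o=m_r$.
\end{proof}

\subsection{Rate of approximation}

Write $\hat g=(g,\cL)$, a map with values in $E\times\R$, and let $d\ge0$.

\begin{hypothesis}\label{hyp3}
$H(d)$ consists of the following conditions.
\begin{enumerate}[(a)]
\item $H(g)$ holds with $\ell\equiv1$ and $\alpha$ constant. The integrand $\cL$ is continuous in $\eta$, bounded at $x=0$, and Lipschitz in $x$ uniformly in $(t,\eta)$. For $s,t$ in the same $J_k$,
\[
\|\hat g(t,x,\eta)-\hat g(s,x,\eta)\|\le C(1+\|x\|)|t-s|^\mu .
\]
\item On each bounded set, $\|\phi_k(x)-\phi_k(y)\|\le C\omega(\|x-y\|)$.
\item If $d=0$, the dimension of the span of $g(t,x,\Lambda)$ is bounded independently of $(t,x)$. If $d>0$, then $\Lambda$ can be covered by $Cr^{-d}$ balls of radius $r$ for each $r\le1$, and
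\[
\|\hat g(t,x,\eta)-\hat g(t,x,\eta')\|\le C(1+\|x\|)\operatorname{dist}(\eta,\eta').
\]
\end{enumerate}
\end{hypothesis}

These conditions imply $H(\phi)$ and $H(L)$. Condition (b) holds for all impulses that are Lipschitz on bounded sets. Condition (c) holds with $d=0$ if $\Lambda$ is finite, if $E$ is finite dimensional, or if $g$ is affine in $\eta\in\Lambda\subset\R^m$.

\begin{theorem}\label{thm:rate}
Assume $H(d)$ and \eqref{O}, and let $\tau>M^{1/\mu}T$. There is $C$ such that for every $v\in U_r$ and $N\ge1$, some $u\in U_N$ satisfies
\[
\|x_u-x_v\|_X+|\cJ(u)-\cJ(v)|\le C\,\Phi_\tau\big(N^{-\mu/(1+\mu d)}\big).
\]
The same bound holds for $m_N-m_r$. If $\omega$ is linear, the bound is $CN^{-\mu/(1+\mu d)}$.
\end{theorem}

\begin{proof}
The control is built by the classical chattering construction \cite{Warga}, and cancellation on small intervals is exploited as in \cite{SBD}. The work lies in the singular kernel and the singular trajectories.

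Let $x=x_v$ and $f(s,\eta)=\hat g(s,x(s),\eta)$. By Theorem \ref{thm:cont}, $1+\|x\|+\|f\|\le C/\rho$, and the vectors $\phi_i(x(t_i))$ are bounded uniformly in $v$. Let $m\ge2$ be an integer and $h=1/m$. Divide each $J_k$ into $m$ equal cells, closed on the right. Their lengths lie between $ch$ and $Ch$. Denote the right endpoint of a cell $I$ by $s_I$. Put $\varsigma(s)=s-t_k$ on $J_k$, and
\[
\chi(r)=\min\{1,h/r\},\qquad W(s)=\frac{h^\mu+\chi(\varsigma(s))}{\rho(s)},\qquad\kappa=\frac{\omega(h^\mu)}{h^\mu}\ge\omega(1).
\]

\textbf{Step 1: Two integrals.} The following estimates hold:
\begin{equation}\label{ints}
\int_0^TW\,ds\le Ch^\mu,\qquad \int_0^t(t-s)^{\mu-1}\Big(W(s)+\frac{\chi(t-s)}{\rho(s)}\Big)ds\le\frac{Ch^\mu}{\rho(t)} .
\end{equation}
Indeed, $\int_0^\infty s^{\mu-1}\chi(s)\,ds=Ch^\mu$. Since $\lambda\ge\mu$, this gives the first estimate. Using $s^{\lambda-1}\le r^{\lambda-\mu}s^{\mu-1}$ and symmetry about $r/2$, it also gives
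\begin{align*}
\int_0^r(r-s)^{\mu-1}s^{\lambda-1}&\big(\chi(s)+\chi(r-s)\big)ds\\
&\le4r^{\lambda-\mu}\int_0^{r/2}(r-s)^{\mu-1}s^{\mu-1}\chi(s)\,ds\le Ch^\mu r^{\lambda-1}.
\end{align*}
Apply this with $r=t-t_i$ to the part of the second integral over each $J_i$. The remaining term $h^\mu/\rho$ is covered by Lemma \ref{lem:conv}.

\textbf{Step 2: Freezing the time.} For $s<t$ in the same $J_k$,
\begin{equation}\label{reg}
\|x(t)-x(s)\|\le\frac C{\rho(s)}\Big((t-s)^\mu+\frac{t-s}{\varsigma(s)}\Big).
\end{equation}
For the terms of \eqref{mild} containing $S$, this follows from Lemma \ref{lem:kernel}. Split the convolution at $s_*=s-\varsigma(s)/2$. For $r\le s_*$,
\[
\|K(t-r)-K(s-r)\|\le C\frac{t-s}{\varsigma(s)}(s-r)^{\mu-1},
\]
and Lemma \ref{lem:conv} gives the second term of \eqref{reg}. On $(s_*,t)$ one has $\|G_v(r,x(r))\|\le C/\rho(s)$, and \eqref{transl} gives the first term.

Set $\tilde f=0$ on the first cell of each $J_k$, and $\tilde f(s,\eta)=f(s_I,\eta)$ on every other cell $I$. Then
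\begin{equation}\label{freeze}
\|\tilde f(s,\eta)\|\le C/\rho(s),\qquad\|f(s,\eta)-\tilde f(s,\eta)\|\le C\kappa W(s).
\end{equation}
On a first cell this holds because $\chi(\varsigma)\ge c$. On the other cells $\varsigma\ge ch$, so \eqref{reg} gives $\|x(s_I)-x(s)\|\le CW(s)$. Since $W\ge ch^\mu$, one has $\omega(CW)\le C\kappa W$, and \eqref{freeze} follows from $H(d)$(a).

\textbf{Step 3: The control.} Let $I$ be a cell other than a first one, and let $\bar v_I=|I|^{-1}\int_Iv(s)\,ds$. There is a probability measure $\sum_j\theta_j\delta_{\eta_j}$ with at most $Ch^{-\mu d}$ atoms such that
\begin{equation}\label{atoms}
\Big\|\sum_j\theta_jf(s_I,\eta_j)-\int_\Lambda f(s_I,\cdot)\,d\bar v_I\Big\|\le\frac{Ch^\mu}{\rho(s_I)} .
\end{equation}
If $d=0$, the compact set $f(s_I,\Lambda)$ lies in a space of bounded dimension, and Carath\'eodory's theorem makes the left side zero. If $d>0$, partition $\Lambda$ into at most $Ch^{-\mu d}$ Borel sets of diameter at most $2h^\mu$, and move the mass of each set to one of its points.

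Let $u=\eta_j$ on consecutive subintervals of $I$ of lengths $\theta_j|I|$, and let $u$ be constant on each first cell. Then $u$ has at most $C_1m^{1+\mu d}$ pieces, with $C_1$ independent of $v$ and $m$.

\textbf{Step 4: The residual.} Put
\[
w(s)=f(s,u(s))-\int_\Lambda f(s,\cdot)\,dv(s)=(w^E(s),w^{\R}(s)),
\]
and define $\tilde w$ in the same way from $\tilde f$. Let $w_1$ be $\tilde w$ minus its average on each cell, and let $w_2=w-w_1$. Then $w_1$ has mean zero on each cell. By \eqref{freeze} and \eqref{atoms},
\[
\|w_1\|\le C/\rho,\qquad\|w_2\|\le C\kappa W .
\]

Fix $t$. On a cell with $s_I\le t-h$, the kernel $K(t-s)$ acting on $w_1^E$ may be replaced by $K(t-s)-K(t-s_I)$. By Lemma \ref{lem:kernel}, the norm of this difference is at most $C(t-s)^{\mu-1}\chi(t-s)$. For all remaining $s<t$ one has $t-s\le Ch$, so $K(t-s)$ itself obeys this bound. Hence \eqref{ints} gives
\[
\|x-\cG_ux\|_X=\|\cK w^E\|_X\le C\omega(h^\mu),\qquad\Big|\int_0^Tw^{\R}\,ds\Big|\le C\omega(h^\mu).
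\]

\textbf{Step 5: Conclusion.} Apply \eqref{stab} to the solution $x_u$ and to $\bar x=x$. All trajectories lie in a bounded subset of $X$, so $H(d)$(b) gives
\[
e_{k+1}\le C\Phi_{\tau_k}\big(\omega(h^\mu)+e_k+\omega(e_k)\big).
\]
Fix $\theta>0$. By Lemma \ref{lem:flow}, $e_k\le C\Phi_\sigma(h^\mu)$ implies $e_{k+1}\le C\Phi_{\sigma+\theta+\tau_k}(h^\mu)$. Choose $\theta$ and the $\tau_k$ so that $\sum_k(\theta+\tau_k)\le\tau$. Then $\|x_u-x\|_X\le C\Phi_\tau(h^\mu)$. Since $1/\rho$ is integrable,
\[
|\cJ(u)-\cJ(v)|\le C\|x_u-x\|_X+\Big|\int_0^Tw^{\R}\,ds\Big|\le C\Phi_\tau(h^\mu).
\]

Finally take the largest $m$ with $C_1m^{1+\mu d}\le N$ and use Lemma \ref{lem:flow}. The finitely many $N$ for which $m<2$ are covered by enlarging $C$. The choice $v=v_r$ gives the bound for $m_N-m_r$. For $\omega(r)=Lr$, one has $\Phi_\tau(r)=r\exp(L^{1/\mu}\tau)$.
\end{proof}

\subsection{Sharpness of the rate and of the threshold}

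The examples below are modelled on that of Pli\'s \cite{Plis}: one component records the chattering error and another amplifies it. In all of them $A=0$, $x_0=0$ and there are no impulses. Thus $M=1$ and $\cK=I^\mu$, for every type $\nu$. The norm $Y=\|x\|$ of a trajectory will satisfy
\begin{equation}\label{Y}
Y=Z+I^\mu\omega(Y),
\end{equation}
where $Z\ge0$ is continuous and bounded independently of the control.

Let $0<b<T$. Since $\omega(Y)\ge\omega(Z)\ge cZ$, the part of the integral in \eqref{Y} over $(0,b)$ is at least $c\int_0^bZ$ for $t\ge b$. If $Z\not\equiv0$ on $[0,b]$, Lemma \ref{lem:lower} on $[b,T]$ therefore gives
\begin{equation}\label{amplify}
Y(t)\ge c_\theta\,\Phi_{\theta(t-b)}\Big(c\int_0^bZ\,ds\Big),\qquad b\le t\le T,\quad0<\theta<1 .
\end{equation}

\begin{theorem}\label{thm:lower}
Let $\omega$ satisfy \eqref{O}, and let $d\ge0$ be an integer. There is a problem satisfying $H(d)$, with $M=1$, in which $0$ is a relaxed trajectory, $m_r=0$, and
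\[
\min\Big\{m_N,\ \inf_{u\in U_N}\|x_u\|_X\Big\}\ge c(\tau)\,\Phi_\tau\big(N^{-\mu/(1+\mu d)}\big)
\]
for all $N\ge1$ and $0<\tau<T$, with $c(\tau)>0$. For $d=0$, one can take $E=\R^2$ and $\Lambda=\{-1,1\}$.
\end{theorem}

\begin{proof}
Let $E=F\times\R$ with norm $\|(\zeta,y)\|=\|\zeta\|+|y|$, where $F$ is a Banach space. Put
\[
g(t,x,\eta)=\big(g_1(t,\eta),\,\omega(\|x\|)\big),\qquad\cL=\|x\| .
\]
The space $F$ and the bounded map $g_1$ are chosen below so that some probability measure on $\Lambda$ averages $g_1(t,\cdot)$ to zero for all $t$. Then $0$ is a relaxed trajectory and $m_r=0$.

For $u\in U_N$, equation \eqref{Y} holds with $Z=\|I^\mu g_1(\cdot,u)\|$. Choose $b,\theta$ with $\theta(T-2b)\ge\tau$. It suffices to prove that
\begin{equation}\label{Zlow}
\int_0^bZ\,ds\ge cN^{-\mu/(1+\mu d)} .
\end{equation}
Indeed, integrating \eqref{amplify} over $[T-b,T]$ and using Lemma \ref{lem:flow} then gives the bound for $\cJ(u)$, and $\cJ(u)\le C\|x_u\|_X$.

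\textbf{Case one: $d=0$.} Take $F=\R$, $\Lambda=\{-1,1\}$ and $g_1=\eta$. Let $\Sigma$ consist of $0$, $b$ and the switching times of $u$, and let $h=b/(4N)$. Put $\psi=u\min\{1,\operatorname{dist}(\cdot,\Sigma)/h\}$ on $[0,b]$ and $\psi=0$ elsewhere. Then $|\psi|\le1$, $\psi$ is $1/h$-Lipschitz, and $\int_0^bu\psi\ge b/2$. Define
\[
\varphi(t)=-\frac1{\Gamma(1-\mu)}\int_t^\infty(s-t)^{-\mu}\psi'(s)\,ds .
\]
Splitting at $s=t+h$ and integrating the tail by parts gives $|\varphi|\le Ch^{-\mu}$. Also $\psi(s)=\Gamma(\mu)^{-1}\int_s^b(t-s)^{\mu-1}\varphi(t)\,dt$ on $[0,b]$. By Fubini's theorem,
\[
\frac b2\le\int_0^bu\psi=\int_0^b(I^\mu u)\,\varphi\le CN^\mu\int_0^bZ,
\]
which is \eqref{Zlow}.

\textbf{Case two: $d\ge1$.} Take $\Lambda=[0,1]^d$, and give $J\times\Lambda$ the metric $|t-s|^\mu+|\eta-\eta'|_\infty$. Let $\mathcal F$ be the set of $1$-Lipschitz real functions $f$ on this space with $\int_\Lambda f(t,\eta)\,d\eta=0$ for all $t$. It is compact in the uniform norm. Put $F=C(\mathcal F)$ and $g_1(t,\eta)(f)=f(t,\eta)$. The map $g_1$ is $1$-Lipschitz, so $H(d)$ holds, and Lebesgue measure averages $g_1$ to zero.

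The test function is a truncated distance, as is usual in lower bounds for quadrature. Let $r=\delta N^{-\mu/(1+\mu d)}$, and let $H$ be the minimum of $r$ and the distance to the graph of $u$. The set $\{H<r\}$ has measure at most $(T+2Nr^{1/\mu})(2r)^d$. This is at most $b/4$ if $\delta$ is a small constant independent of $N$. The function
\[
f(s,\eta)=\frac12\Big(\int_\Lambda H(s,\eta')\,d\eta'-H(s,\eta)\Big)
\]
belongs to $\mathcal F$, and $H(s,u(s))=0$. For $b/2\le t\le b$, it follows that
\[
Z(t)\ge\frac1{2\Gamma(\mu)}\int_0^t(t-s)^{\mu-1}\int_\Lambda H\,d\eta\,ds\ge\frac{T^{\mu-1}}{2\Gamma(\mu)}\cdot\frac{rb}4 .
\]
This proves \eqref{Zlow}.
\end{proof}

\begin{theorem}\label{thm:nec}
Let $\omega$ be a modulus for which \eqref{O} fails. There is a system satisfying Hypothesis \ref{hyp1}, with $E$ separable, $\Lambda=\{-1,1\}$ and $\ell\equiv1$, such that every relaxed control has exactly one trajectory and the following hold.
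\begin{enumerate}[\rm(1)]
\item The ordinary trajectories are not dense in the relaxed ones.
\item For some integrand satisfying $H(L)$, $m_r<m_o$.
\item For another such integrand, no optimal relaxed control exists.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathbf c$ be the space of convergent real sequences with the supremum norm, and let $E=\R\times\mathbf c$ with the sum norm. For $x=(\zeta,y)$, put
\[
\omega_j(r)=\min\{jr,\omega(r)\},\qquad g(x,\eta)=\Big(\eta,\ \big(\omega_j(|\zeta|+|y_j|)\big)_{j\ge1}\Big).
\]
Since $\omega_j\uparrow\omega$ locally uniformly, $g$ takes values in $E$. Each $\omega_j$ is a modulus with $\omega_j\le\omega$, so $H(g)$ holds with $\ell\equiv1$.

\textbf{Step 1: Unique solvability.} For $v\in U_r$, the equations are
\[
\zeta=I^\mu\Big(\int_\Lambda\eta\,v(d\eta)\Big),\qquad y_j=I^\mu\omega_j(|\zeta|+|y_j|).
\]
Each scalar equation is Lipschitz, so it has exactly one solution by Theorem \ref{thm:exist}. The successive approximations starting from zero increase to this solution, and they are nondecreasing in $j$. They stay below the bounded solution of the linear equation $z=\omega(1)I^\mu(1+|\zeta|+z)$. Hence the $y_j$ are nonnegative, nondecreasing in $j$ and uniformly bounded. By \eqref{transl}, they are also uniformly H\"older continuous. So $y=(y_j)$ is a continuous $\mathbf c$-valued function, and $(\zeta,y)$ is the unique trajectory. As $\|y\|=\lim_jy_j$, equation \eqref{Y} holds with $Z=|\zeta|$.

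\textbf{Step 2: The gap.} If $\zeta\equiv0$, then $x\equiv0$. This happens for $v_0=\frac12(\delta_{-1}+\delta_1)$. For $u\in U_o$, on the other hand, $\zeta$ does not vanish identically on $[0,T/4]$, because $I^{1-\mu}\zeta(t)=\int_0^tu$. Since \eqref{O} fails, \eqref{amplify} with $b=T/4$ and $\theta=1/2$ gives
\[
\|x_u(t)\|\ge c_*:=c_{1/2}\,\Phi_{T/8}(0)>0,\qquad T/2\le t\le T .
\]
This proves (1). For $\cL=\|x\|$, it gives $m_r=0$ and $m_o\ge c_*T/2$, which is (2).

\textbf{Step 3: Nonexistence.} Take
\[
\cL=|\zeta|+1_{[T/2,T]}(t)\max\{0,c_*-\|x\|\}.
\]
An ordinary control has cost $\int_0^T|I^\mu u|$. This tends to zero as $u\to v_0$, by Theorem \ref{thm:cont} applied to the equation for $\zeta$ alone. Hence $m_r=0$. A relaxed control of cost zero would have $\zeta\equiv0$, hence $x\equiv0$, and so its cost would be $c_*T/2$. This contradiction proves (3).
\end{proof}

Theorems \ref{thm:dense}, \ref{thm:relax} and \ref{thm:nec} together give the characterization.

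\begin{corollary}
Fix $\mu,\nu,T$ and a modulus $\omega$. Consider all problems that satisfy Hypothesis \ref{hyp1} with this modulus and $H(L)$, and in which each relaxed control has a unique trajectory. Each of the following is equivalent to \eqref{O}:
\begin{enumerate}[\rm(1)]
\item in every such problem, the ordinary trajectories are dense in the relaxed ones;
\item in every such problem, an optimal relaxed control exists;
\item in every such problem, $m_o=m_r$.
\end{enumerate}
\end{corollary}

\section{Illustration}

Let $\omega_0(r)=r$. For $\beta>0$, let $\omega_\beta(r)=r\log^\beta(1/r)$ on $(0,e^{-\beta}]$, continued as a constant for larger $r$. These functions are moduli, and $a(r)=\log^{\beta/\mu}(1/r)$ near zero. Thus \eqref{O} holds exactly when $\beta\le\mu$. In particular, the log-Lipschitz modulus $\omega_1$, which satisfies the classical Osgood condition, is inadmissible for every $\mu<1$. As $r\downarrow0$,
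\[
\Phi_t(r)=
\begin{cases}
e^t\,r,&\beta=0,\\
r\exp\big((t+o(1))\log^{\beta/\mu}(1/r)\big),&0<\beta<\mu,\\
r^{\exp(-t)},&\beta=\mu .
\end{cases}
\]

Let $0\le\beta\le\mu$, and consider the transport equation with a movable source
\[
\left\{
\begin{array}{l}
D^{\mu,\nu}_{0+}x(t,y)=\partial_yx(t,y)+\omega_\beta(|x(t,y)|)+b(y-u(t)),\quad t\in(0,1]\setminus\{\frac12\},\\[2pt]
I^{1-\lambda}x(0^+,y)=x_0(y),\qquad\Delta I^{1-\lambda}x(\frac12,y)=x(\frac12^-,y)^3,\qquad y\in\R .
\end{array}\right.
\]
Here $E=C_0(\R)$, $\Lambda=[0,1]$, and $b\in E$ is Lipschitz. The integrand is $\cL=\|x-x^*\|+\eta(1-\eta)$, with a target $x^*\in E$.
\begin{enumerate}[(1)]
\item The operator $\partial_y$ generates the translation semigroup, which has $M=1$ and is neither compact nor analytic.
\item By subadditivity, $H(g)$ holds with $\omega=\omega_\beta$ and $\ell\equiv1$. For $\beta>0$ the nonlinearity is not locally Lipschitz.
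\item The cubic impulse is Lipschitz on bounded sets, but not globally.
\item The data are Lipschitz in $\eta$, so $H(d)$ holds with $d=1$. If $\Lambda$ is replaced by a finite subset, it holds with $d=0$.
\end{enumerate}
The theorem of \cite{RS} does not apply. By Theorem \ref{thm:relax}, an optimal relaxed control exists and $m_o=m_r$. By Theorem \ref{thm:rate}, with $\gamma=\mu/(1+\mu d)$, the gap $m_N-m_r$ is $O(N^{-\gamma})$ for $\beta=0$, at most $N^{-\gamma+o(1)}$ for $0<\beta<\mu$, and at most $N^{-\gamma/e+o(1)}$ for $\beta=\mu$. By Theorem \ref{thm:lower}, none of these exponents can be improved in the corresponding class of systems.

\section{Concluding remarks}

The validity of the relaxation theorem for Hilfer impulsive systems is decided by the single condition \eqref{O}. Neither compactness of the semigroup nor the size of the impulses plays a role. The flow $\Phi$ attached to this condition also governs the rate. For Lipschitz systems and integer $d$, the upper and lower bounds agree up to constants. For other moduli and contraction semigroups, they agree up to an arbitrarily small change of the time $\tau$. At the critical modulus $\omega_\mu$, this identifies the worst-case exponent as $\mu e^{-T}/(1+\mu d)$. The endpoint $\tau=T$, the sharpness of the factor $M^{1/\mu}$ when $M>1$, and the state-dependent control constraints of \cite{LF,DN,DNT} are not treated here.

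\end{document}
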